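# Selection of Views in OR View Graphs Under a Maintenance-Cost Constraint in Subexponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

A data warehouse speeds up queries by storing precomputed views, which must be refreshed when the base tables change. The maintenance-cost view-selection problem asks for the set of views that saves the most query time, among the sets that can be refreshed within a given time $S$. For OR view graphs, Gupta and Mumick gave an algorithm that attains $1-1/e$ of the optimal benefit. It takes exponential time, may use maintenance time up to $2S$, and relies on an assumption about the optimal solution.

In this article, we attain the ratio $1-1/e$ on every OR view graph with $n$ nodes in time $2^{O(\sqrt n\log n)}$, within the constraint $S$ and without the assumption. More generally, let $\rho_0=1$ and $\rho_r=1-e^{-\rho_{r-1}}$. For fixed $r\ge1$ and $\varepsilon>0$, we attain $\rho_r-\varepsilon$ in time $2^{O(n^{1/(r+1)}\log n)}$. Under the Satisfiability Hypothesis, we prove matching lower bounds: for every $0<\delta<1$, the approximation threshold for deterministic time $2^{n^{\delta+o(1)}}$ is exactly $\rho_{\lceil 1/\delta\rceil-1}$. All time bounds omit a polynomial in the input length.

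**Keywords:** View Selection, Maintenance Cost, Approximation Algorithms, Subexponential Time.

## 1 Introduction

Analytical queries over a data warehouse often share expensive computations, whose results can be stored as *materialized views*. Each stored view has to be kept consistent with the base tables, and the time available for this work is limited. The designer must therefore decide which views are worth their upkeep.

The decision is difficult because views help to maintain one another. A monthly summary may be costly to refresh from the base data, and nearly free to refresh from a daily summary. A view can thus be worth storing even if no query reads it.

Gupta and Mumick [1] studied this problem for *OR view graphs*, in which every way of computing a view uses a single other view. Data cubes are of this kind. Write $U(M)$ for the maintenance time of a set $M$, and $\mathrm{OPT}(S)$ for the largest benefit obtainable with maintenance time at most $S$. Their main result on maintenance costs [1, Theorem 8] states that the Inverted-Tree Greedy algorithm finds a set $M$ with $U(M)\le 2S$ and benefit at least $(1-1/e)\mathrm{OPT}(U(M))$. The theorem assumes that none of the tree-shaped groups ("inverted tree sets") in the optimal solution costs more than $S$. Each stage of the algorithm may examine exponentially many sets.

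We improve that theorem and determine how far it can be improved. All our results are for OR view graphs with $n$ nodes. They are expressed through the sequence
$$\rho_0=1,\qquad \rho_r=1-e^{-\rho_{r-1}},$$
whose next terms are $0.632\ldots$, $0.468\ldots$ and $0.374\ldots$.

- We attain benefit $(1-1/e)\mathrm{OPT}(S)$ with $U(M)\le S$, in time $2^{O(\sqrt n\log n)}$, with no assumption on the optimum (Theorem 1).
- For fixed $r$ and $\varepsilon$, we attain $(\rho_r-\varepsilon)\mathrm{OPT}(S)$ with $U(M)\le S$, in time $2^{O(n^{1/(r+1)}\log n)}$ (Theorem 2).
- Under the Satisfiability Hypothesis [2], no deterministic algorithm attains a constant ratio above $\rho_r$ in time $2^{O(n^\delta)}$ with $\delta<1/r$ (Theorem 3).

Under the hypothesis, the best ratio is therefore a step function of the exponent $\delta$ (Theorem 4). In particular, the ratio $1-1/e$ needs exponent $1/2$, and every larger constant needs exponent $1$. The exponent $1/2$ is needed even for the relaxed form of the guarantee in [1] (Theorem 5).

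**Article Organization.** Section 2 formulates the problem and shows how to split a set of views into parts that can be replaced independently. Section 3 presents the algorithm with ratio $1-1/e$, and Section 4 presents a multi-level algorithm. Section 5 gives the lower bounds. Sections 6 and 7 contain related work and concluding remarks. The lemmas are proved in Appendix A.

## 2 Problem Formulation

### 2.1 The Maintenance-Cost View-Selection Problem

We use the model of [1, Sections 2.3, 6.1 and 6.2].

**Definition 1 (OR View Graph)** An *OR view graph* $G$ is a directed acyclic graph on $n$ nodes. Its sinks form the set $L$ of base tables, and its other nodes form the nonempty set $V$ of views. Each edge has a query cost and a maintenance cost. Each node $v$ has a reading cost $R_v$, a query frequency $f_v$ and an update frequency $g_v$. All these numbers are nonnegative rationals. □

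Let $\ell(q,u)$ be $R_u$ plus the least total query cost of a path from $q$ to $u$. The path may have no edges, and $\ell(q,u)=\infty$ if there is no path. For $M\subseteq V$, the cost of answering $q$ and the *benefit* of $M$ are
$$Q(q,M)=\min_{u\in M\cup L}\ell(q,u),\qquad B(M)=\sum_q f_q\bigl(Q(q,\emptyset)-Q(q,M)\bigr).$$

For a view $v$, let $UC(v,M)$ be the least total maintenance cost of a path from $v$ to a node of $M\cup L$ other than $v$. This number is finite, and it does not increase when $M$ grows. The *maintenance time* of $M$ is
$$U(M)=\sum_{v\in M}g_v\,UC(v,M).$$

**Problem:** Given an OR view graph $G$ and a rational $S\ge0$, maximize $B(M)$ subject to $U(M)\le S$.

We denote the optimum by $\mathrm{OPT}(S)$, and the optimum over sets of at most $k$ views by $\mathrm{OPT}_k(S)$. Thus $\mathrm{OPT}=\mathrm{OPT}_n$. Throughout, running times omit a factor polynomial in the bit length of the input. Partitions are ordered and may have empty parts.

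### 2.2 Benefit as Coverage

Suppose that each view $v$ *covers* a set $C(v)$ of items, and that each item $z$ has a weight $w_z\ge0$. For $A\subseteq V$, write
$$C(A)=\bigcup_{v\in A}C(v),\qquad w[A]=\sum_{z\in C(A)}w_z,$$
and abbreviate $w[\{v\}]$ to $w[v]$. The following representation is standard.

**Lemma 1** *One can construct in polynomial time at most $n^2$ items, sets $C(v)$ and weights $w$ such that $B(M)=w[M]$ for all $M\subseteq V$.* ∎

### 2.3 Splitting a Set of Views

**Definition 2 (Conditional Maintenance Time)** For $A,X\subseteq V$, let
$$U(A\mid X)=\sum_{v\in A}g_v\,UC(v,A\cup X).$$
This is the time needed to maintain $A$ when the views of $X$ may also be used. A view in $A\cap X$ is still paid for. □

**Lemma 2** *If $A=A_1\cup\dots\cup A_p$ and $K\subseteq A$, then $U(A\mid X)\le\sum_{i}U(A_i\mid X\cup K)$.* ∎

**Lemma 3** *Let $X\subseteq V$ and $Y\subseteq O\subseteq V$. Suppose that $|O\setminus Y|\le bs$, where $b,s$ are positive integers. Then there are a set $K$, with $Y\subseteq K\subseteq O$ and $|K\setminus Y|\le b$, and a partition $O_1,\dots,O_{2b}$ of $O$, such that*
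$$|O_i\setminus K|\le s\ \text{ for all } i,\qquad \sum_iU(O_i\mid X\cup K)=U(O\mid X).\qquad ∎$$

Lemma 3 is a tree-separator argument, in the spirit of the decompositions in [3, 4]. We call the views of $K$ *anchors*. Every part may use all the anchors, and part $i$ pays for those in $K\cap O_i$. By Lemma 2, we may replace each $O_i$ by any set that contains its anchors and has no greater conditional maintenance time. The total maintenance time does not increase.

**EXAMPLE 1** Suppose that $v_1$ is maintained from a base table and that $v_{i+1}$ is maintained from $v_i$, for $i=1,\dots,5$. Take the anchor $v_3$ and the parts $\{v_1,v_2,v_3\}$ and $\{v_4,v_5,v_6\}$. The first part can be replaced by any other way of maintaining $v_3$, without harm to the second. □

## 3 Split-and-Round Algorithm

In this section we apply Lemma 3 once, with about $\sqrt k$ parts of about $\sqrt k$ views each. The anchors can then be enumerated, and so can the candidates for each single part. We choose one candidate per part by the following known result, whose short proof we include.

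**Lemma 4** (Ageev and Sviridenko [5]) *Given item weights and explicitly listed nonempty families $\mathcal A_1,\dots,\mathcal A_p$ of sets of views, one can choose $A_i\in\mathcal A_i$ in deterministic polynomial time so that $w[\bigcup_iA_i]$ is at least $1-1/e$ times its maximum over all such choices.* ∎

It remains to divide $S$ among the parts. There may be too many exact divisions to try. We therefore measure the cost of each part by its *excess* over the cheapest candidate for that part, and round the excesses up to a coarse grid. To pay for the rounding, we give up the largest excess. To compensate for the benefit lost in that part, we force a few valuable views into the solution, as in the partial enumeration of [6, 7].

**Algorithm 1 Split-and-Round Algorithm**

```
Given: an OR view graph G, a constraint S, and an integer 1 ≤ k ≤ n.
BEGIN
  b = ⌈√k⌉;  p = 2b;  w = the weights of Lemma 1;
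  Record every set M of at most 2b views with U(M) ≤ S;
  for each F ⊆ K ⊆ V with |F| = 2b and |K| ≤ 3b,
      and each partition K_1, ..., K_p of K
    w' = w, with the weights of the items in C(F) set to zero;
    𝒜_i = { A : K_i ⊆ A ⊆ V and |A \ K_i| ≤ b }, for each i;
    c_i = min { U(A | K) : A ∈ 𝒜_i }, for each i;
    for each x ∈ { U(A | K) − c_i : i ≤ p, A ∈ 𝒜_i },
        and each (t_1, ..., t_p) ∈ {0, ..., p}^p
      S_i = c_i + t_i x / p, for each i;
      if (S_1 + ... + S_p ≤ S)
        Choose A_1, ..., A_p by Lemma 4, using the weights w'
          and the families { A ∈ 𝒜_i : U(A | K) ≤ S_i };
        Record A_1 ∪ ... ∪ A_p;
      end if;
    end for;
  end for;
  return the recorded set of largest benefit;
END.                                                              ◇
```

**Theorem 1** *For every OR view graph and every $S$, Algorithm 1 returns a set $M$ with $U(M)\le S$ and $B(M)\ge(1-1/e)\mathrm{OPT}_k(S)$, in deterministic time $n^{O(\sqrt k)}$. With $k=n$, it attains $(1-1/e)\mathrm{OPT}(S)$ in time $2^{O(\sqrt n\log n)}$.*

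**Proof:** The families passed to Lemma 4 are nonempty, since $S_i\ge c_i$. Each recorded union contains $K$. By Lemma 2, its maintenance time is at most $\sum_iS_i\le S$.

Let $O$ attain $\mathrm{OPT}_k(S)$. If $|O|\le2b$, then $O$ is recorded. Otherwise, form $F\subseteq O$ in $2b$ steps, each time adding a remaining view of $O$ that increases the benefit most. Let $w'$ be the corresponding weights. The gain from adding a fixed view does not increase as $F$ grows. Hence, for $v\in O\setminus F$, the value $w'[v]$ is at most the gain of each of the $2b$ steps, and
$$w'[v]\le B(F)/(2b).\tag{1}$$

Apply Lemma 3 with $X=\emptyset$, $Y=F$ and $s=b$. Consider the iteration that uses $F$, the resulting $K$, and $K_i=K\cap O_i$. In this iteration $O_i\in\mathcal A_i$. Let $x_i=U(O_i\mid K)-c_i\ge0$, and let $x=x_j$ be the largest of these numbers. Put $t_j=0$ and $t_i=\lceil px_i/x\rceil$ for $i\ne j$. If $x=0$, put all $t_i=0$. For $i\ne j$ we then have
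$$U(O_i\mid K)\le S_i\le U(O_i\mid K)+x/p,$$
while $S_j=U(O_j\mid K)-x$. Therefore
$$\sum_iS_i\le U(O)-x+(p-1)x/p\le S,$$
and the algorithm invokes Lemma 4 for this choice.

One admissible selection consists of the sets $O_i$ for $i\neq j$, together with a cheapest member of $\mathcal A_j$. Its union contains all of $O$ except possibly $O_j\setminus K$, which has at most $b$ views. We have $w'[O]=B(O)-B(F)$, so by (1) the union has $w'$-value at least $B(O)-\frac32B(F)$. The recorded set $M$ contains $F$. Hence
$$B(M)=B(F)+w'[M]\ge B(F)+(1-1/e)\bigl(B(O)-\tfrac32B(F)\bigr)\ge(1-1/e)B(O),$$
because $\frac32(1-1/e)<1$.

There are $n^{O(b)}$ choices of $F$ and $K$, at most $p^{3b}$ partitions, at most $p(n+1)^b$ values of $x$, and $(p+1)^p$ vectors $(t_i)$. Each family has at most $(n+1)^b$ members. Since $p\le2n$, the total time is $n^{O(b)}$. ∎

## 4 Multi-Level Split Algorithm

To reduce the time further, we use fewer and larger parts, and treat them recursively. The candidates for a part can no longer be listed, so we make two changes.

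First, a recursive call receives no maintenance constraint. It returns a short *menu*, which holds the cheapest set found for each of polynomially many benefit targets. Guessing benefits in place of budgets is an idea of Chekuri and Pál [8].

Second, we replace Lemma 4 by $T$ rounds of greedy choices. Each round chooses one set for every part and slightly discounts the items covered. At the end, each part keeps one of its $T$ sets. This is a version of the tabular greedy method [9], which is a discrete counterpart of continuous greedy [10].

**Algorithm 2 Multi-Level ($r$-level) Split Algorithm**

```
Given: G, S, integers r ≥ 1 and 1 ≤ k ≤ n, and 0 < ε < 1.
BEGIN
  b = ⌈k^(1/(r+1))⌉;  p = 2b;  T = ⌈2(r+1)/ε⌉;
  w = the weights of Lemma 1;
  return a set M of largest benefit in Menu(r, ∅, ∅, w) ∪ {∅}
    among those with U(M) ≤ S;
END.

Function Menu(j, X, Y, w)      /* X may be used; Y must be included. */
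BEGIN
  if (j = 0)
    The candidates are all A with Y ⊆ A ⊆ V and |A \ Y| ≤ b;
  else
    for each K with Y ⊆ K ⊆ V and |K \ Y| ≤ b,
        and each partition K_1, ..., K_p of K,
        explore every execution of the following lines:
      w' = w;
      for t = 1 to T
        for i = 1 to p
          Branch on the choice of A(t,i) in Menu(j−1, X ∪ K, K_i, w');
          Multiply w'_z by 1 − 1/T for each item z in C(A(t,i));
      for each (t_1, ..., t_p) ∈ {1, ..., T}^p
        Make A(t_1,1) ∪ ... ∪ A(t_p,p) a candidate;
  end if;
  for each target τ = (m/T) w[v], with v ∈ V and m ∈ {0, ..., nT}
    Among the candidates with w[A] ≥ τ, if there are any,
      keep one of least U(A | X);
  return the sets kept;
END.                                                              ◇
```

Define
$$\alpha_0=1-\frac1T,\qquad \alpha_j=\Bigl(1-\frac1T\Bigr)\Bigl(1-\bigl(1+\alpha_{j-1}/T\bigr)^{-T}\Bigr).$$

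**Lemma 5** *Every set in $\mathrm{Menu}(j,X,Y,w)$ contains $Y$. For every $O$ with $Y\subseteq O\subseteq V$ and $|O\setminus Y|\le b^{j+1}$, the menu contains a set $A$ with*
$$U(A\mid X)\le U(O\mid X)\qquad\text{and}\qquad w[A]\ge\alpha_j\,w[O].$$
*This holds for arbitrary nonnegative weights $w$.* ∎

**Theorem 2** *For every OR view graph and every $S$, Algorithm 2 returns a set $M$ with $U(M)\le S$ and $B(M)\ge(\rho_r-\varepsilon)\mathrm{OPT}_k(S)$. For fixed $r$ and $\varepsilon$, it runs in deterministic time $n^{O(k^{1/(r+1)})}$ and polynomial space.*

**Proof:** We have $k\le b^{r+1}$. By Lemma 5 with $X=Y=\emptyset$, the returned set has benefit at least $\alpha_r\mathrm{OPT}_k(S)$.

For $0\le\alpha\le1$ we have $T\ln(1+\alpha/T)\ge\alpha-1/(2T)$. The function $1-e^{-x}$ is increasing with slope at most $1$ on $x\ge0$. It follows that
$$\alpha_j\ge1-e^{-\alpha_{j-1}}-\frac{3}{2T},$$
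and, by induction, that $\alpha_j\ge\rho_j-2(j+1)/T$. Thus $\alpha_r\ge\rho_r-\varepsilon$.

A call at level $j$ has $|Y|\le(r-j)b$, so every set $K$ has at most $rb$ views. A menu has at most $n(nT+1)$ members. One call therefore explores at most
$$(n+1)^b\,p^{rb}\,\bigl(n(nT+1)\bigr)^{pT}$$
executions. Each makes $pT$ recursive calls and produces $T^p$ candidates. For fixed $r$ and $\varepsilon$, these numbers are all $n^{O(b)}$, and the recursion has depth $r$. Every weight is an original weight times $(1-1/T)^m$ with $m\le rpT$, so the numbers have polynomial length.

For the space bound, explore the executions depth first, and store only the best candidate found so far for each target. ∎

## 5 Lower Bounds

In this section we show that the ratios and exponents above are optimal, under the following hypothesis of Stearns and Hunt [2].

**Satisfiability Hypothesis (SH).** For no constant $\delta<1$ can 3-SAT with $N$ clauses be decided in deterministic time $2^{O(N^\delta)}$.

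SH is weaker than the Exponential Time Hypothesis, and it is consistent with the recent subexponential algorithms for 3-SAT; see [11, 12]. We turn a formula into a view graph with only $N^{r+o(1)}$ nodes, on which any constant ratio above $\rho_r$ decides satisfiability.

### 5.1 Two Known Tools

A *projection game* is a bipartite multigraph with alphabets $\Sigma_L,\Sigma_R$ and a map $\pi_z:\Sigma_L\to\Sigma_R$ on each edge $z$. A labeling of the vertices satisfies $z$ if $\pi_z$ sends the label of the left end to the label of the right end.

**Fact 1** (Moshkovitz and Raz [13]; for the biregular form see [14, Theorem 3.2]) *For each fixed $\varepsilon_0>0$, a 3-SAT formula with $N$ clauses can be reduced in polynomial time to a biregular projection game with $N^{1+o(1)}$ edges and alphabets of constant size. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most a fraction $\varepsilon_0$ of them.*

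**Fact 2** (Explicit expanders; see, e.g., [15, Section 2]) *For each $0<\lambda<1$ there is an integer $d$ with the following property. On any nonempty finite set, one can construct in polynomial time a symmetric stochastic matrix $P$, with entries that are multiples of $1/d$, such that $\|P-J\|\le\lambda$. Here $J$ is the averaging matrix and the norm is the spectral norm.*

Fact 2 follows from any constant-degree expander family of all sizes, by adding loops and taking a power. We call $P$ a *$\lambda$-expander*. A *walk* $z_1,\dots,z_t$ is specified by its start and by one of $d$ choices at each step. In a uniformly random walk, each $z_i$ is uniform. We need two standard estimates.

**Lemma 6** *Let $z_1,\dots,z_t$ be a random walk on a $\lambda$-expander.*

*(a) If $W$ has density $\mu$ and $i\neq j$, then $\Pr[z_i\in W,\ z_j\in W]\le\mu^2+\lambda\mu$.*

*(b) If each $W_i$ has density $\mu_i$, then $\Pr[z_i\in W_i\text{ for all }i]\ge\prod_i\mu_i-t\lambda$.* ∎

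### 5.2 Construction of the View Graph

We start from Feige's reduction for maximum coverage [16], in a form that has almost linear size and applies to every budget.

**Lemma 7** *For each fixed $0<\eta<1$ there is a constant $\Delta$ such that a formula with $N$ clauses can be reduced in polynomial time to sets $H_1,\dots,H_m\subseteq\Omega$ and an integer $100\le\kappa\le m$, with the following properties.*

1. *We have $m,|\Omega|\le N^{1+o(1)}$, and each element lies in at most $\Delta$ sets.*
2. *If the formula is satisfiable, some $\kappa$ of the sets cover $\Omega$.*
3. *Otherwise, for every $I\subseteq\{1,\dots,m\}$, the sets indexed by $I$ cover at most a fraction $1-e^{-|I|/\kappa}+\eta$ of $\Omega$.* ∎

**Composition.** We compose this set system with itself along a tree, an idea that goes back to [17, 18]. Expander walks keep the composition small, as they do for graph products in [19].

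Let $\mathcal T_j$ be the complete $m$-ary tree of height $j$. We define a set $\Omega_j$ of items, covered by the leaves of $\mathcal T_j$. The single node of $\mathcal T_0$ covers the single item of $\Omega_0$. For $j\ge1$, an item of $\Omega_j$ consists of an element $\omega\in\Omega$ and a walk $z_1,\dots,z_\Delta$ on an $(\eta/\Delta)$-expander on $\Omega_{j-1}$.

Let $i_1<\dots<i_a$ index the sets that contain $\omega$. Regard the subtrees below the root of $\mathcal T_j$ as $m$ copies of $\mathcal T_{j-1}$. A leaf covers the item $(\omega,z_1,\dots,z_\Delta)$ exactly when, for some $l\le a$, it lies in copy $i_l$ and covers $z_l$ there. Thus $|\Omega_j|=(|\Omega|d^{\Delta-1})^j$, and each item of $\Omega_j$ is covered by at most $\Delta^j$ leaves.

**Lemma 8** *Suppose that the formula is unsatisfiable. Take a set of leaves of $\mathcal T_j$ whose members in copy $i$ cover a fraction $\varphi_i$ of $\Omega_{j-1}$. Then the set covers at most a fraction $1-\exp(-\sum_i\varphi_i/\kappa)+2\eta$ of $\Omega_j$.* ∎

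**Costs.** Fix $r\ge 1$ and rationals $\theta_1,\dots,\theta_{r-1}\in(0,1)$. Put
$$D_0=1,\qquad D_j=\frac{\kappa D_{j-1}}{1-\theta_j}\quad(1\le j<r),\qquad S_0=\kappa D_{r-1}.$$
In $\mathcal T_r$, a leaf costs $1$, a node of height $1\le j<r$ costs $\theta_jD_j$, and the root costs $0$. A *rooted subtree* is a connected set of nodes containing the root. Its cost is the sum of its node costs, and it covers the items covered by the leaves of $\mathcal T_r$ that it contains.

**Lemma 9** *For each $r\ge1$ and $\zeta>0$, the constants $\eta,\theta_1,\dots,\theta_{r-1}$ can be chosen so that the following holds. If the formula is satisfiable, some rooted subtree of cost $S_0$ covers $\Omega_r$, and it consists of the root and $\kappa$ branches of equal cost. Otherwise, for every $y\ge0$, each rooted subtree of cost at most $yS_0$ covers at most a fraction $1-e^{-y\rho_{r-1}}+\zeta$ of $\Omega_r$.* ∎

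**The View Graph.** The graph $G_r$ has the nodes of $\mathcal T_r$ and one node for each item of $\Omega_r$.

- The root is the only base table. Every other tree node has an edge to its parent, whose maintenance cost is the cost of that node.
- Each item node has edges of maintenance cost $1$ to the root and to the leaves that cover it.
- All query costs are $0$. The reading cost is $0$ at the leaves of $\mathcal T_r$ and $1$ elsewhere.
- The query frequency is $1/|\Omega_r|$ at item nodes and $0$ elsewhere. All update frequencies are $1$.

For fixed $r$ and $\zeta$, this graph is built in polynomial time and has $n\le N^{r+o(1)}$ nodes. Its out-degree is at most $\Delta^r+1$, and its paths have at most $r+1$ edges.

### 5.3 The Approximation Thresholds

**Theorem 3** *Assume SH. Fix an integer $r\ge1$ and reals $\beta\ge1$, $\varepsilon>0$ and $0<\delta<1/r$. No deterministic algorithm running in time $2^{O(n^\delta)}$ returns, on every OR view graph, a set $M$ with*
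$$U(M)\le\beta S\qquad\text{and}\qquad B(M)\ge\bigl(1-e^{-\beta\rho_{r-1}}+\varepsilon\bigr)\mathrm{OPT}(S).$$
*For $\beta=1$, the excluded ratio is $\rho_r+\varepsilon$. The statement holds even for graphs whose paths have at most $r+1$ edges and whose out-degree is bounded in terms of $r$ and $\varepsilon$.*

**Proof:** In $G_r$, a query on an item costs $0$ if a leaf covering it is materialized, and costs $1$ otherwise. So $B(M)$ is the fraction of $\Omega_r$ covered by the leaves in $M$.

If the formula is satisfiable, materialize the nonroot nodes of the subtree in Lemma 9. Each is maintained from its parent, so the maintenance time is $S_0$. Hence $\mathrm{OPT}(S_0)=1$.

Now suppose that the formula is unsatisfiable, and take any $M$. Form the rooted subtree consisting of the root and the paths to it from the tree nodes of $M$. For a nonroot node $u$ of this subtree, let $v$ be a nearest node of $M$ at or below $u$ in $\mathcal T_r$. The path used to maintain $v$ contains the edge leaving $u$. Thus the subtree costs at most $U(M)$. By Lemma 9,
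$$U(M)\le yS_0\quad\Longrightarrow\quad B(M)\le1-e^{-y\rho_{r-1}}+\zeta.\tag{2}$$

Take $\zeta=\varepsilon/2$ and $S=S_0$. The benefit of the algorithm's output distinguishes the two cases. This decides 3-SAT in time $2^{N^{r\delta+o(1)}}$, which contradicts SH because $r\delta<1$. ∎

**Theorem 4** *Assume SH. Let $0<\delta<1$ and $r=\lceil1/\delta\rceil-1$. On OR view graphs, the supremum of the constant ratios attainable with $U(M)\le S$ in deterministic time $2^{n^{\delta+o(1)}}$ is $\rho_r$. If $U(M)\le\beta S$ is allowed, for a fixed positive integer $\beta$, the supremum relative to $\mathrm{OPT}(S)$ is $1-e^{-\beta\rho_{r-1}}$.*

**Proof:** We have $1/(r+1)\le\delta<1/r$. Theorem 3, applied with an exponent between $\delta$ and $1/r$, excludes all larger ratios.

Conversely, run Algorithm 2 with $k=n$ a total of $\beta$ times. Before each run, set the weights of the items already covered to zero. The guarantee still applies, since Lemma 5 allows arbitrary weights. If benefit $B'$ has been obtained so far, an optimal set has remaining value at least $\mathrm{OPT}(S)-B'$. The union of the outputs therefore has benefit at least
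$$\bigl(1-(1-\rho_r+\varepsilon)^\beta\bigr)\mathrm{OPT}(S)$$
for small $\varepsilon$. Its maintenance time is at most $\beta S$, by Lemma 2 with $K=\emptyset$. Finally, let $\varepsilon$ tend to zero and use $1-\rho_r=e^{-\rho_{r-1}}$. ∎

The algorithm of [1] stops at some maintenance time between $S$ and $2S$, and is compared with the optimum at that point. This freedom does not lower the exponent.

**Theorem 5** *Assume SH, and fix $0<\delta<1/2$. No deterministic algorithm running in time $2^{O(n^\delta)}$ returns, on every OR view graph, a set $M$ with $U(M)\le2S$ and $B(M)\ge(1-1/e)\,\mathrm{OPT}(\max\{S,U(M)\})$.*

**Proof:** Run such an algorithm on $G_2$, with $\zeta=0.01$ and $S=S_0/2$. Put $y=\max\{S,U(M)\}/S_0$, so that $1/2\le y\le1$.

If the formula is satisfiable, assign each item to a branch that covers it, among the $\kappa$ branches of Lemma 9. Keeping the $\lfloor y\kappa\rfloor$ branches with the most items shows that $\mathrm{OPT}(yS_0)\ge y-1/\kappa\ge0.98y$. Hence $B(M)>0.61y$.

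Otherwise, use (2). The function $(1-e^{-y\rho_1})/y$ is decreasing and is less than $0.55$ at $y=1/2$. So $B(M)\le0.55y+0.01\le0.57y$. Comparing $B(M)$ with $0.6y$ decides the formula in time $2^{N^{2\delta+o(1)}}$, contrary to SH. ∎

## 6 Related Work

Greedy view selection was analyzed for data cubes by Harinarayan, Rajaraman and Ullman [20]. Gupta and Mumick [1] developed the general framework and the maintenance-cost guarantee improved here. The sequence $\rho_r$ is their function $g(r)$. They obtained it for a multi-level greedy algorithm under a disk-space constraint, where the levels come from the structure of the input. Our levels come from splitting an unknown optimal solution, so they exist in every OR view graph. Like [1], we approximate the benefit, since the remaining query cost is inapproximable in general [21]. Randomized search under a maintenance constraint has been studied experimentally [22].

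Our problem is a special case of submodular tree orienteering in directed graphs. For that problem, Ghuge and Nagarajan [4] obtain ratio $\Omega(\log\log k/\log k)$ in quasi-polynomial time, building on the recursive greedy algorithm of [8]. Raising the arity of recursive greedy trades time for accuracy [8, 23]. Its single greedy pass turns a ratio $\alpha$ into $\alpha/(1+\alpha)$. On our decomposition this would give $1/2,1/3,1/4,\dots$ in place of $\rho_1,\rho_2,\rho_3,\dots$. For walks, Belgi and Nutov [24] obtain a logarithmic approximation in polynomial time.

For directed Steiner trees and their budgeted variants, Hajiaghayi and Yun [11] and Belgi and Nutov [12] prove trade-offs between polynomial or quasi-polynomial time and approximation factors that grow with the input. Subexponential algorithms with logarithmic factors for directed Steiner tree appear in [14, 25]. The algorithm of [14] also cuts an optimal tree into small pieces, but it pays separately to connect their roots, which a strict budget does not allow. Exact subexponential algorithms have recently been given for several weighted tree problems [26]. We know of no earlier algorithm that attains $1-1/e$ for our problem in time $2^{O(n^\delta)}$ with $\delta<1$.

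Among hardness results, the threshold $\rho_1$ for maximum coverage is due to Feige [16]. Rubinstein, Seeman and Singer [18] proved NP-hardness beyond $\rho_2$ for a two-stage seeding problem with a knapsack constraint. Halperin and Krauthgamer [17] used recursive composition on trees to prove polylogarithmic hardness. Section 5 follows these ideas while holding the instance size to $N^{r+o(1)}$. This bound is what makes the lower bounds meet the algorithms.

## 7 Concluding Remarks

We have shown that, in OR view graphs, the ratio $1-1/e$ can be attained within the maintenance-cost constraint in time $2^{O(\sqrt n\log n)}$. Under SH, we have also found the approximation threshold for every time exponent between $0$ and $1$. Table 1 compares the algorithms.

| **Algorithm** | **Maintenance time** | **Ratio** | **Running time** | **Deterministic limit under SH** |
|---|---|---|---|---|
| Inverted-Tree Greedy [1]† | $2S$ | $1-1/e$ | Exponential | Needs exponent $1/2$ |
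| Split-and-Round | $S$ | $1-1/e$ | $2^{O(\sqrt n\log n)}$ | Needs exponent $1/2$; a larger ratio needs exponent $1$ |
| $r$-level Split | $S$ | $\rho_r-\varepsilon$ | $2^{O(n^{1/(r+1)}\log n)}$ | A ratio above $\rho_r$ needs exponent $1/r$ |

Table 1: Algorithms for OR view graphs, with $r$ and $\varepsilon$ fixed. †Relative to $\mathrm{OPT}(U(M))$, and under an assumption on the optimal solution.

Our results concern worst-case complexity, and we have not tested the algorithms in practice. We do not know whether the loss of $\varepsilon$ can be avoided for $r\ge2$, or whether the factor $\log n$ can be removed from the exponents. Our hard instances are not data cubes, so better bounds for that special case remain possible.

## A Proofs of Lemmas

**Proof of Lemma 1.** For each node $q$, let $s_1<s_2<\cdots$ be the distinct positive values of $Q(q,\emptyset)-\ell(q,v)$ over $v\in V$, and let $s_0=0$. Create an item $(q,i)$ of weight $f_q(s_i-s_{i-1})$ for each $s_i>0$. Put it in $C(v)$ when $Q(q,\emptyset)-\ell(q,v)\ge s_i$. The weights of the items of $q$ covered by $M$ telescope to $f_q(Q(q,\emptyset)-Q(q,M))$. ∎

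**Proof of Lemma 2.** We have $A_i\cup X\cup K\subseteq A\cup X$. Hence $UC(v,A\cup X)\le UC(v,A_i\cup X\cup K)$ for each $v\in A_i$. Multiply by $g_v$ and sum over $i$ and $v\in A_i$. All terms are nonnegative, and every view of $A$ is counted at least once. ∎

**Proof of Lemma 3.** For each $v\in O$, choose a node $\sigma(v)\in O\cup X\cup L$ at which a path attaining $UC(v,O\cup X)$ ends. On $O\setminus Y$, make $\sigma(v)$ the parent of $v$ whenever $\sigma(v)\in O\setminus Y$. Since $G$ is acyclic, this defines a rooted forest.

As long as some node has more than $s$ nodes in its subtree, take a deepest such node, put it in a set $Z$, and delete its subtree. Each step deletes more than $s$ nodes, so $|Z|\le b$. Consider the components of the original forest with $Z$ removed. Each is either a tree that remains at the end, or the subtree of a child of a chosen node at the time of deletion. In both cases it has at most $s$ nodes. Put $K=Y\cup Z$.

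Start with these components as groups, and merge two groups whenever they have at most $s$ nodes together. At the end, all groups but at most one have more than $s/2$ nodes. There are at most $bs$ nodes, so there are at most $2b$ groups. Add empty groups to make exactly $2b$.

Now add each $v\in K$ to the group of $\sigma(v)$ if $\sigma(v)\in O\setminus K$, and to the first group otherwise. This gives a partition $O_1,\dots,O_{2b}$ of $O$ with $|O_i\setminus K|\le s$.

Let $v\in O_i$. If $\sigma(v)\in O\setminus K$, then $\sigma(v)\in O_i$. For $v\in K$ this holds by the last step, and for $v\notin K$ it holds because the two nodes share a component. In all other cases, $\sigma(v)\in X\cup K\cup L$. As $O_i\cup X\cup K\subseteq O\cup X$, we obtain
$$UC(v,O_i\cup X\cup K)=UC(v,O\cup X).$$
Multiplying by $g_v$ and summing proves the lemma. ∎

**Proof of Lemma 4.** Maximize $\sum_zw_zy_z$ over nonnegative variables subject to
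$$\sum_{A\in\mathcal A_i}x_{i,A}=1,\qquad y_z\le1,\qquad y_z\le\sum_i\ \sum_{A\in\mathcal A_i:\,z\in C(A)}x_{i,A}.$$
Every selection gives a feasible point of the same value. Given an optimal point, choose the sets independently, taking $A_i=A$ with probability $x_{i,A}$. Item $z$ is covered with probability at least $1-e^{-y_z}\ge(1-1/e)y_z$.

After some choices are fixed, the probability of missing an item is still an explicit product. We can therefore fix the choices one at a time, in polynomial time, without lowering the expected value. ∎

**Proof of Lemma 5.** By induction, every candidate contains $Y$. At a level $j\ge1$, this is because it contains $\bigcup_iK_i=K$.

We first bound the loss in the last step of the function. Let $A$ be a candidate with $w[A]>0$, and let $v\in A$ maximize $w[v]$. Then $w[v]\le w[A]\le n\,w[v]$. The target given by $v$ and $m=\lfloor Tw[A]/w[v]\rfloor$ lies between $(1-1/T)w[A]$ and $w[A]$. If $w[A]=0$, use the target $0$. In either case, the menu contains a set of conditional maintenance time at most $U(A\mid X)$ and value at least $(1-1/T)w[A]$.

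For $j=0$, the set $O$ is a candidate, so the lemma follows. Let $j\ge1$ and put $\alpha=\alpha_{j-1}$. Apply Lemma 3 with $s=b^j$, and consider the resulting $K$ and $K_i=K\cap O_i$. We have $|O_i\setminus K_i|\le b^j$. By induction, there is an execution in which every choice satisfies
$$U(A(t,i)\mid X\cup K)\le U(O_i\mid X\cup K),\qquad w'[A(t,i)]\ge\alpha\,w'[O_i],$$
where $w'$ denotes the weights at the time of that choice. By Lemmas 2 and 3, every candidate $A$ of this execution has $U(A\mid X)\le U(O\mid X)$.

Let $w^t$ denote the weights after round $t$, and let $\Phi_t=\sum_z(w_z-w^t_z)$, so that $\Phi_0=0$. Choosing $A(t,i)$ lowers the total weight by $w'[A(t,i)]/T$. Since weights never increase, this is at least $\alpha\,w^t[O_i]/T$. Summing over $i$ gives
$$\Phi_t-\Phi_{t-1}\ge\frac\alpha T\,w^t[O]\ge\frac\alpha T\bigl(w[O]-\Phi_t\bigr).$$
Equivalently, $w[O]-\Phi_t\le(w[O]-\Phi_{t-1})/(1+\alpha/T)$. Hence
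$$\Phi_T\ge\bigl(1-(1+\alpha/T)^{-T}\bigr)w[O].$$

Choose $t_1,\dots,t_p$ independently and uniformly. Suppose that item $z$ is covered by $m_i$ of the $T$ sets of part $i$. By Bernoulli's inequality, the random candidate misses $z$ with probability
$$\prod_i(1-m_i/T)\le(1-1/T)^{\sum_im_i}.$$
Also $w^T_z=(1-1/T)^{\sum_im_i}w_z$. Thus the expected value of the candidate is at least $\Phi_T$, and some candidate has at least this value. The last step loses a further factor of at most $1-1/T$, which gives $\alpha_j$. ∎

**Proof of Lemma 6.** Use the inner product of the uniform distribution. We have $P^h-J=(P-J)^h$ for $h\ge1$. So the probability in (a) is
$$\langle\mathbf 1_W,P^{|i-j|}\mathbf 1_W\rangle\le\mu^2+\lambda\|\mathbf 1_W\|^2=\mu^2+\lambda\mu.$$

For (b), let $E_i$ denote multiplication by $\mathbf 1_{W_i}$. The probability equals $\langle\mathbf 1,E_1PE_2\cdots PE_t\mathbf 1\rangle$. All factors have norm at most $1$, so replacing one $P$ by $J$ changes this number by at most $\lambda$. After all replacements, it equals $\prod_i\mu_i$. ∎

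**Proof of Lemma 7.** Choose an integer $t\ge2$, then an integer $\Lambda$, and then $\varepsilon_0,\lambda>0$, so that
$$\frac1{t-1}\le\frac\eta3,\qquad(1-1/t)^\Lambda\le\frac\eta3,\qquad t^2\Lambda(\Lambda\varepsilon_0+\lambda)\le\frac\eta3.$$
Take $100$ disjoint copies of the game in Fact 1. This preserves its properties. Let $\kappa$ be the number of left vertices. For each right vertex, put a $\lambda$-expander on the set of its incident edges.

An element of $\Omega$ consists of a right vertex $v$, a walk $z_1,\dots,z_t$ on its expander, and a map $\chi:\Sigma_R\to\{1,\dots,t\}$. Let $u_j$ denote the left end of $z_j$. For a uniform element, each $u_j$ is uniform, by biregularity.

There is one set $H_{u,\sigma}$ for each left vertex $u$ and each $\sigma\in\Sigma_L$. It contains the element exactly when $u_j=u$ and $\chi(\pi_{z_j}(\sigma))=j$ for some $j$. The numbers of sets and elements are at most a constant times the number of edges. So property 1 holds with $\Delta=t|\Sigma_L|$.

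If a labeling satisfies all edges, take the $\kappa$ sets given by its left labels. An element whose right vertex has label $a$ is covered by the set chosen for $u_j$, where $j=\chi(a)$. This proves property 2.

Now suppose that the formula is unsatisfiable. An index set $I$ gives each left vertex a list $I_u\subseteq\Sigma_L$, and the average list size is $x=|I|/\kappa$. For an edge $z$ with left end $u$, let $\Pi_z=\pi_z(I_u)$ if $|I_u|\le\Lambda$, and let $\Pi_z=\emptyset$ otherwise. Let $\mu_{v,a}$ be the fraction of edges $z$ at $v$ with $a\in\Pi_z$. Then $\sum_a\mu_{v,a}\le\Lambda$.

Label each $v$ by an $a$ that maximizes $\mu_{v,a}$. Label each $u$ uniformly from its list, or arbitrarily if the list is empty. The expected fraction of satisfied edges is at least $\mathbb E_v[\max_a\mu_{v,a}]/\Lambda$. Hence $\mathbb E_v[\max_a\mu_{v,a}]\le\Lambda\varepsilon_0$.

Say that a walk *collides* if $\Pi_{z_i}\cap\Pi_{z_j}\ne\emptyset$ for some $i\ne j$. By Lemma 6(a), this has probability at most
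$$t^2\,\mathbb E_v\sum_a\bigl(\mu_{v,a}^2+\lambda\mu_{v,a}\bigr)\le t^2\Lambda(\Lambda\varepsilon_0+\lambda)\le\eta/3.$$

Fix a walk, and put $\psi=(1-1/t)^{\sum_j|I_{u_j}|}$. If one of its lists is longer than $\Lambda$, then $\psi\le\eta/3$. Otherwise, the element is uncovered exactly when $\chi(a)\ne j$ for all $j$ and all $a\in\Pi_{z_j}$. If, moreover, the walk does not collide, these conditions concern distinct labels. They then hold with probability at least $\psi$ over $\chi$.

In all cases, the probability over $\chi$ of being uncovered is at least $\psi-\eta/3-\mathbf 1[\text{the walk collides}]$. By Jensen's inequality,
$$\mathbb E\psi\ge(1-1/t)^{tx}\ge e^{-x-x/(t-1)}\ge e^{-x}-\frac{xe^{-x}}{t-1}\ge e^{-x}-\frac\eta3.$$
So at least a fraction $e^{-x}-\eta$ is uncovered, which is property 3. ∎

**Proof of Lemma 8.** Fix $\omega$. For $l\le a$, let $W_l$ be the set of items of $\Omega_{j-1}$ left uncovered in copy $i_l$. For $l>a$, let $W_l=\Omega_{j-1}$. By Lemma 6(b), a random item with first component $\omega$ is uncovered with probability at least
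$$\prod_{i:\,\omega\in H_i}(1-\varphi_i)-\eta.$$

Let $I$ contain each index $i$ independently with probability $\varphi_i$. The product is the probability that the sets indexed by $I$ miss $\omega$. Average over $\omega$, and apply Lemma 7 and then Jensen's inequality. The uncovered fraction of $\Omega_j$ is at least
$$\mathbb E\,e^{-|I|/\kappa}-2\eta\ge\exp\Bigl(-\sum_i\varphi_i/\kappa\Bigr)-2\eta.\qquad ∎$$

**Proof of Lemma 9.** Suppose that the formula is satisfiable. Starting at the root, keep at each retained internal node the $\kappa$ children indexed by a cover of $\Omega$. By induction, the retained subtree at a node of height $j$ covers $\Omega_j$. For $j<r$ it costs $D_j$, since $D_0=1$ and $\theta_jD_j+\kappa D_{j-1}=D_j$. This proves the first statement, for any choice of the constants.

For the second statement, define
$$\theta_j^*=1-\frac{\rho_{j-1}}{e^{\rho_{j-1}}-1}\in(0,1).$$
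The concave function $1-e^{-\rho_{j-1}y}$ lies below its tangent at $y=1$. That is,
$$1-e^{-\rho_{j-1}y}\le\rho_j\bigl(\theta_j^*+(1-\theta_j^*)y\bigr).\tag{3}$$

Choose the constants in the following order.

- Take $0<\xi<1$ with $(1+2\xi)^{r-1}-1+\xi\le\zeta$.
- Take rationals $\theta_j\in(0,1)$ with $\theta_j^*\le(1+\xi)\theta_j$ and $1-\theta_j^*\le(1+\xi)(1-\theta_j)$.
- Take $\eta>0$ with $2\eta\le\xi$, and with $2\eta\le\xi\rho_j\theta_j$ for $1\le j<r$.

Suppose that the formula is unsatisfiable. We claim that, for $0\le j<r$, a rooted subtree of $\mathcal T_j$ of cost $xD_j$ covers at most a fraction $(1+2\xi)^j\rho_jx$ of $\Omega_j$. Here $\mathcal T_j$ carries the costs that it has inside $\mathcal T_r$. The claim is immediate for $j=0$.

Let $1\le j\le r$, and assume the claim for $j-1$. Take a rooted subtree of $\mathcal T_j$ whose nonroot nodes cost $y\kappa D_{j-1}$ in total. Its intersection with each copy of $\mathcal T_{j-1}$ is empty or is a rooted subtree. Thus, in the notation of Lemma 8,
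$$\sum_i\varphi_i/\kappa\le(1+2\xi)^{j-1}\rho_{j-1}y.$$
We have $1-e^{-cu}\le c(1-e^{-u})$ for $c\ge1$ and $u\ge0$. So Lemma 8 bounds the covered fraction by
$$(1+2\xi)^{j-1}\bigl(1-e^{-\rho_{j-1}y}\bigr)+2\eta.\tag{4}$$

If $j<r$, the whole subtree costs $xD_j$, where $x=\theta_j+(1-\theta_j)y\ge\theta_j$. By (3) and the choice of the constants, the quantity (4) is at most
$$(1+2\xi)^{j-1}(1+\xi)\rho_jx+\xi\rho_jx\le(1+2\xi)^j\rho_jx.$$
This proves the claim.

If $j=r$, the subtree costs $yS_0$. By the choice of $\xi$ and $\eta$, the quantity (4) is at most $1-e^{-\rho_{r-1}y}+\zeta$. This bound increases with $y$, so it also holds for all cheaper subtrees. ∎
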